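# Privacy Budgeting for Growing Datasets When Every Query Must Be Served

Claude

*Autonomous unpublished manuscript*

***Abstract*—A private machine learning platform assigns queries online to datablocks with finite privacy budgets. Li, Xiang, Zhou and Peng state a competitive ratio of 1 + ln θ for this task, where θ is the spread of utility per unit of budget. They ask that no query be turned down, but their algorithms do not enforce this. We determine the cost of granting every query a fraction η < 1 of its request. We assume small requests, bounded access limits, known utilities proportional to the grant, and enough budget to serve all requests in full. Against an offline schedule that does so, the optimal ratio is within an additive constant of the root α of (1 + αη)² exp(α(1 − η)) = θ, uniformly in θ and η. For fixed η the error vanishes as θ grows. The lower bound holds for randomized schedulers on a static database, and a deterministic scheduler matches it on a growing one. A ratio of ln θ + O(1) is therefore possible exactly when η = O(1/ln θ). If the offline schedule may also cut requests, the ratio on growing databases rises by ln ln θ/(1 − η) + O(1) for fixed η.**

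***Index Terms*—Differential privacy, online algorithm, lower bound, service guarantee**

## I. Introduction

Each training run on a private datablock uses part of a budget that is never restored. A platform survives because new blocks keep arriving, and it must decide which block serves which query. Li et al. [1] model this as online assignment, with a significance value for every block and query. When significance per unit of budget lies in $[L,U]$, they state a competitive ratio of $1+\ln\theta$, where $\theta=U/L$.

One feature by which they distinguish their problem from multiple knapsack is that no query may be abandoned. They also offer partial fulfilment as an alternative to refusal. Yet their threshold algorithms can leave a query with no block at all. We ask how much service can be promised, and at what competitive ratio.

The difficulty is that an unattractive query must be placed somewhere, and the block it drains may later be the one that a valuable query needs. Let $\eta$ be the fraction of each request that is guaranteed. Our results hold in the model of Section IV: requests are small, access limits are bounded, significance is known and earned pro rata, and requests never exceed the budget that has arrived.

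Our contributions are as follows. First, we prove a lower bound for every $\eta\in(0,1)$. Second, we give a scheduler for growing databases that matches it within an additive constant, against an offline schedule serving all queries in full. For fixed $\eta$ and $\theta\to\infty$, the optimal ratio is

$$\frac{\ln\theta-2\ln\ln\theta+2\ln\frac{1-\eta}{\eta}}{1-\eta}+o(1). \tag{1}$$

Third, we identify when growth hurts. If the offline schedule may also cut requests, the optimal ratio on growing databases is

$$\frac{\ln\theta-\ln\ln\theta}{1-\eta}+O(1), \tag{2}$$

while static databases with one block per query still have ratio (1). A similar gap appears with no partial service at all, when a fixed share of the budget is spare.

## II. Related Work

### A. Privacy Budgets as a Resource

Sage [2] accounts for privacy per datablock. Subsequent schedulers aim at utility [1], [4] or fairness [3]. Yang et al. [5] study online allocation in which the requests themselves are private. Our subject is the allocation problem of [1] with its service requirement enforced.

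### B. Online Allocation and Mandatory Service

When refusal is free, $1+\ln\theta$ is optimal for online knapsack with small items [6]. Sun et al. [7] come within an additive one of the optimum for fractional multiple knapsack, and Ma and Simchi-Levi [8] obtain tight weight-dependent ratios for matching. The ladder in Section V follows their combination of rising prices with the triangular input of [9]. What we add is the scheduling of many overlapping ladders against the load that the service guarantee forces.

The closest trade-off we know is that of Lechowicz et al. [10]. For one knapsack whose threshold must be constant on an $\eta$ share of its capacity, their ratio solves $\alpha\eta e^{\alpha(1-\eta)}=\theta$. Our price function for the unrestricted benchmark has a similar form. The additional factor $\alpha\eta$ behind (1) comes from coordinating prices across blocks. To do so we raise prices at a common rate, an idea from weighted caching [11], [12].

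Matching without refusal has been studied for i.i.d. arrivals [13] and random order [14]. Harris et al. [15] maximize utilization under minimum service guarantees. Azar et al. [16] combine guarantees on accepted and rejected requests.

## III. Preliminaries

### A. Differential Privacy and Composition

Pure differential privacy parameters add up over the runs that use a block [17]. Its budget is thus a capacity constraint. We treat significance as available at no privacy cost, as when it is computed from public timestamps. Our algorithm needs this assumption. Our lower bounds apply all the more when comparisons are noisy or costly.

### B. Online Algorithms

A scheduler decides irrevocably on each query, without knowing the rest of the input or its length. It is *$\alpha$-competitive* if $OPT\le\alpha\,\mathbb E[ALG]$ on every fixed input. This inequality can be averaged over any input distribution that is independent of the scheduler's coins.

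## IV. Problem Formulation

Datablock $D_i$ arrives with budget $B_i$. Query $Q_j$ arrives with a request $\epsilon_j$, an access limit $c_j\in\{1,\dots,c\}$, and a significance $p_{ij}$ for each block present. Here $c$ is a fixed constant. The scheduler chooses fractions $x_{ij}\in[0,1]$ on at most $c_j$ of these blocks. It spends $x_{ij}\epsilon_j$ on $D_i$ and earns $x_{ij}p_{ij}$. It has *service level* $\eta\in(0,1)$ if $\sum_i x_{ij}\ge\eta$ for every query.

**Assumption 1.** *For all $i,j$, $\epsilon_j\le\kappa B_i$, where $\kappa$ is small.*

**Assumption 2.** *For all $i,j$, $L\le p_{ij}/\epsilon_j\le U$.*

**Assumption 3.** *At all times, the total request so far is at most the total budget that has arrived.*

The first two assumptions are those of [1]. The third says that full service is fractionally feasible.

The benchmark has its own service level $\xi\in[0,1]$:

$$OPT_\xi=\max\sum_{i,j}p_{ij}x_{ij}\quad\text{s.t.}\quad\sum_j\epsilon_jx_{ij}\le B_i,\quad \xi\le\sum_ix_{ij}\le c_j,\quad 0\le x_{ij}\le1, \tag{3}$$

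with $x_{ij}=0$ if $D_i$ arrives after $Q_j$. Thus $\xi=1$ serves every query in full, $\xi=\eta$ has the same guarantee as the scheduler, and $\xi=0$ may refuse freely.

Let $CR_\xi$ be the infimum of competitive ratios against $OPT_\xi$, over all $\kappa>0$ and all randomized schedulers of service level $\eta$. Let $CR^s_\xi\le CR_\xi$ be the same quantity for *static* inputs, where all blocks arrive first. On a static input with $c=1$, any solution of (3) can be extended to full service, so all the benchmarks coincide.

We scale $L=1$, assume $\theta>1$, and write

$$W=\theta-1,\qquad \beta=1-\eta,\qquad a=\alpha\eta,\qquad G_\xi(\alpha)=\frac{(1+a)^2e^{\alpha\beta}}{1+(1-\xi)a}.$$

The *surplus* of a pair is $w_{ij}=p_{ij}/\epsilon_j-1\in[0,W]$. A unit of spent budget earns one plus its surplus.

## V. Lower Bounds for Privacy Budgeting

### A. A Hard Input

All blocks have budget 1 and all access limits are 1. A *batch* is a sequence of identical small queries with total request 1.

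A *ladder with base* $R\in(0,W]$ picks $K$ distinct *targets* $\pi(1),\dots,\pi(K)$ from the blocks present, uniformly and in uniformly random order. It then issues $K$ batches. Batch $l$ has surplus

$$y_l=\min\Big\{W,\frac{RK}{K-l+1}\Big\}$$

on $\pi(l),\dots,\pi(K)$, and zero elsewhere. We say that $\pi(l)$ *owns* batch $l$.

The input has at most $2N$ rounds, and $K\ge2NW$. There are $NK$ initial blocks and $N_tK$ blocks in round $t$, where $N\le N_t\le2N$ and $t\le N_t$. Round $t$ is either an independent ladder with base $R_t$ or an *idle* round. An idle round has $K$ batches of zero surplus, no targets, and $R_t=0$.

Suppose the input stops after round $T$. The *winner* of a targeted block is one batch of highest surplus among those it owns. The input is *realizable* if, for every $T$ and every outcome, some solution of (3) serves each winner in full on its owner. Static inputs are realizable even for $\xi=1$, because the other batches fit on the blocks without a winner.

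Let $KS_t$ be the scheduler's expected spending in the first $t$ rounds, and put $z_t=S_{t-1}/N_t$. The number $z_t$ is determined by the scheduler and $R_1,\dots,R_{t-1}$. Hence $R_t$ may depend on $z_t$ without the input depending on the scheduler's coins.

### B. Proofs

**Theorem 1.** *Let $\xi\in[0,1]$. If $\alpha\ge CR^s_\xi$, then*

$$W\le22(1+a)^2e^{\alpha\beta}, \tag{4}$$

*and, if also $a>5$,*

$$W\le\frac{a^2+3/\eta}{1-5/a}\,e^{\alpha\beta}. \tag{5}$$

*If $\alpha\ge CR_\xi$, then $W\le44\,G_\xi(\alpha)$.*

The proof uses the service guarantee only through $S_t\ge\eta t$. It therefore also covers schedulers that split queries, or that refuse up to a $1-\eta$ share of the demand so far in expectation.

**Lemma 1.** *The scheduler's expected surplus in round $t$ is at most $KR_t(1-z_t)$. Given that a block is a target of a ladder with base $R$, the surplus $Y$ of the batch it owns satisfies*

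$$\Pr[Y>y]\le R/y,\qquad \mathbb E Y\ge R\big(1+\ln(W/R)\big)-W/K.$$

*Proof.* Condition on the earlier rounds, the scheduler's coins and the set of targets. Fix a target $i$. Let $X_l=K/(K-l+1)$ if $i\in\{\pi(l),\dots,\pi(K)\}$, and $X_l=0$ otherwise. This is a martingale with $X_1=1$, for the filtration that reveals $\pi(1),\dots,\pi(l-1)$ at step $l$.

The amount $A_l$ spent on $i$ in batch $l$ is measurable at step $l$, and each unit earns surplus at most $R_tX_l$. Moreover,

$$\mathbb E\sum_lA_lX_l=\mathbb E\Big[X_K\sum_lA_l\Big],$$

which is at most the budget left in $i$ when the round starts. A uniformly chosen block has expected remaining budget $1-z_t$. This proves the first claim.

For the second, $Y=\min\{W,RK/n\}$ with $n$ uniform in $\{1,\dots,K\}$. The tail bound is immediate. The mean is at least $\int_0^1\min\{W,R/s\}\,ds-W/K$. □

**Lemma 2.** *On a realizable input, an $\alpha$-competitive scheduler satisfies, for every $T$,*

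$$\sum_{t\le T}R_t\Big[1+\ln\frac W{R_t}-\alpha(1-z_t)\Big]-\frac1N\Big(\sum_{t\le T}\sqrt{R_t}\Big)^2\le\alpha S_T+1. \tag{6}$$

*Idle rounds contribute zero to the sums.*

*Proof.* By Lemma 1, $\mathbb E[ALG]/K\le S_T+\sum_tR_t(1-z_t)$.

The benchmark earns at least the surplus of the winners. A maximum of nonnegative numbers is at least their sum minus the sum of their pairwise minima. Two rounds $s<t$ share at most $K/N$ targets in expectation. On a shared target the two owned surpluses are independent, so their minimum has mean at most

$$\int_0^\infty\min\{1,R_sR_t/y^2\}\,dy=2\sqrt{R_sR_t}.$$

Since $TW/K\le1$, we obtain

$$\frac{\mathbb E[OPT_\xi]}K\ge\sum_tR_t\Big(1+\ln\frac W{R_t}\Big)-1-\frac1N\Big(\sum_t\sqrt{R_t}\Big)^2.$$

Competitiveness now gives (6). □

The next lemma describes a feedback effect. The scheduler must spend to remain competitive, and its spending lets the next ladder start higher.

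**Lemma 3.** *Fix $q\in(0,1/2]$ and $a\ge0$. Consider inputs made of idle rounds followed by $n=\lfloor qN\rfloor$ ladders. Suppose that, for all large $N$ and all choices of bases, the input is realizable and $\alpha z_t\ge a-1$ in every ladder round. If the scheduler is $\alpha$-competitive, then*

$$W\le11(1+a)e^{\alpha-a}/q.$$

*Proof.* In ladder rounds choose $R_t=We^{-\alpha(1-z_t)}$, so that each bracket in (6) equals 1. By Cauchy–Schwarz, the subtracted term is at most $\frac12\sum R_t$.

Put $F_t=\frac1{4N}\sum_{s<t}R_s$. Applying (6) with $T=t-1$ and using $N_t\le2N$ gives $F_t\le\alpha z_t+1$. Hence $\alpha z_t\ge\max\{F_t,a\}-1$, and

$$\frac W{4N}\ \ge\ F_{t+1}-F_t\ \ge\ \frac{We^{-\alpha-1}}{4N}\,e^{\max\{F_t,a\}}.$$

Summing over the $n$ ladders,

$$(1+a)e^{-a}=\int_0^\infty e^{-\max\{F,a\}}\,dF\ \ge\ n\,\frac{We^{-\alpha-1}}{4N}\,e^{-W/(4N)}.$$

Let $N\to\infty$ and use $4e<11$. □

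*Proof of Theorem 1.* By continuity in $\alpha$, we may assume that an $\alpha$-competitive scheduler exists.

*Bound (4).* Take a static input with $N$ rounds, the last $n$ of which are ladders, and set $q=1/(2(1+a))$. In those rounds $\alpha z_t\ge a(1-q)\ge a-1$. Lemma 3 gives (4).

*Growing databases.* For $\xi=1$, bound (4) suffices. For $\xi<1$, set $q=(1-\xi)/2$. Take $N$ idle rounds followed by $n$ ladders, with $N_t=\max\{N,t\}$. In ladder rounds, $\alpha z_t\ge a(t-1)/t\ge a-1$ for large $N$.

At least $(N-n)K$ initial blocks are never targeted. They can serve all non-winning batches at level $\xi$, because $\xi(N+n)\le N-n$. The input is thus realizable, and Lemma 3 gives

$$(1-\xi)W\le22(1+a)e^{\alpha\beta}.$$

Multiplying by $a$ and adding (4) yields $W\le44G_\xi(\alpha)$.

*Bound (5).* Put $P=We^{-\alpha\beta}$. We may assume $P>a^2$. Take a static input of $N$ ladders with

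$$R_t=P\,e^{-a(1-(t-1)/N)}.$$

Let $d_t=(S_t-\eta t)/N\ge0$ measure spending above the guarantee. The bracket in (6) equals $1+\alpha d_{t-1}$, so

$$\frac1N\sum_tR_t(1+\alpha d_{t-1})-\Big(\frac1N\sum_t\sqrt{R_t}\Big)^2\le a+\alpha d_N+\frac1N. \tag{7}$$

As $N\to\infty$, the average of $R_t$ tends to $P(1-e^{-a})/a\ge P/a-P/a^2$. The squared term is at most $4P/a^2$.

To control $d_N$, set $x=3/P<1/a$. Rounds with $t-1\ge(1-x)N$ have $R_t\ge P/e$, so their bases sum to at least $N$ when $N$ is large. They also have $d_{t-1}\ge d_N-x$, since $S_t$ grows by at most 1 per round. Thus $\frac1N\sum_tR_td_{t-1}\ge d_N-x$.

In the limit, (7) gives

$$P\,\frac{a-5}{a^2}\le a+\frac{3\alpha}P\le a+\frac3{\eta a},$$

which is (5). □

## VI. Privacy Budgeting with Guaranteed Service

### A. An Online Budgeting Algorithm

Each block keeps its actual spending $\ell_i$ and a virtual level $v_i$. Its price is $\varphi(v_i)$. A query whose surplus exceeds some price goes to the block with the largest margin. Any other query raises prices at a common rate, up to a cap level $b\in[\eta,1)$. The cost of this rise is controlled by the benchmark's *total* remaining budget, which we can bound without knowing where that budget is kept.

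**Algorithm 1: Online Budgeting with Guaranteed Service**

**Input:** Service level $\eta$, cap $b$, price function $\varphi$.

**Output:** One block for each query, granting the fraction $\eta$.

1. When $D_i$ arrives, set $v_i=\ell_i=0$.
2. When $Q_j$ arrives, set $s=\eta\epsilon_j$ and $u=\max\{0,\max_i(w_{ij}-\varphi(v_i))\}$.
3. If $u>0$, choose a maximizing block $i$ and add $s/B_i$ to $v_i$.
4. If $u=0$, raise the prices of all blocks with $v_i<b$ at a common rate, stopping each block at level $b$, until $\sum_iB_iv_i$ has grown by $s$. Then choose any block $i$ with $\ell_i<B_iv_i$.
5. Set $x_{ij}=\eta$ and add $s$ to $\ell_i$.

### B. Proofs

**Theorem 2.** *Let $a>c$. With suitable $b$ and $\varphi$, and for all small enough $\kappa$, Algorithm 1 respects every budget, has service level $\eta$, and is $(\alpha+O(\kappa))$-competitive against $OPT_\xi$ in each of these cases:*

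*(i) $\xi\in[\eta,1]$ and $W<\dfrac{a(a-c)}M\,e^{\alpha\beta-1+1/M}$, where $M=1+(1-\xi)a$;*

*(ii) $\xi\in[0,1]$ and $W<(a-c)e^{\alpha\beta}$.*

For $\xi=1$, condition (i) reads $W<a(a-c)e^{\alpha\beta}$. The constant in $O(\kappa)$ does not depend on the input.

*Proof.* The functions $\varphi$ chosen below are strictly increasing, piecewise smooth and $\Lambda$-Lipschitz for some $\Lambda$. They satisfy $\varphi(0)=0$ and $\varphi(1)>W$. Take $\kappa$ so small that $b\le1-2\kappa$ and $\varphi(1-2\kappa)\ge W$.

*Feasibility.* Let $B$ be the total budget present, $A$ the total request including the current query, and $V=\sum_iB_iv_i$. After each query, $V=\sum_i\ell_i=\eta A\le bB$. Hence Step 4 has enough room below the cap. After the rise, $V$ exceeds $\sum_i\ell_i$ by $s$, so a block with $\ell_i<B_iv_i$ exists.

Step 3 applies only to a block with $v_i<1-2\kappa$, so $v_i\le1-\kappa$ always. Both kinds of assignment preserve $\ell_i\le B_i(v_i+\kappa)$. No budget is exceeded.

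*A sufficient condition.* Fix an optimal solution of (3), and let it serve each query just before the algorithm does. Let $r_i$ be its remaining budget on $D_i$. Suppose a function $g\ge0$ vanishes on $[b,1]$ and satisfies

$$\sum_{i:\,v_i<b}r_i\le\sum_iB_i\,g(v_i) \tag{8}$$

throughout Step 4. Put $h=\max\{g\varphi',\ \varphi'-\alpha\varphi\}$ and $\mu=\alpha-c/\eta>0$. We claim that the competitive bound follows from

$$\int_0^Zh(v)\,dv\le\mu Z\qquad\text{for all }Z\in[0,1]. \tag{9}$$

Consider the potential

$$\Psi=OPT_\xi-\alpha\,ALG+\sum_ir_i\varphi(v_i),$$

with both utilities counted up to the present. A new block does not change $\Psi$. The offline move raises it by at most $c\epsilon_j(1+u)=(c/\eta)s(1+u)$.

Suppose Step 3 moves $v_i$ from $v$ to $v'$. The algorithm earns $s(1+u+\varphi(v))$, and $r_i\le B_i$. The total change for this query is at most

$$B_i\big(\varphi(v')-\varphi(v)\big)-\alpha s\varphi(v)-\mu s\ \le\ B_i\int_v^{v'}(h-\mu)+\alpha\Lambda\kappa s.$$

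In Step 4, $u=0$ and the algorithm earns at least $s$. By (8), a common price rise $d\lambda$ adds at most $\sum_iB_ig(v_i)\,d\lambda$ to $\Psi$. Every block with $g(v_i)>0$ takes part in the rise. The total change for the query is therefore at most

$$\sum_iB_i\int_{v_i}^{v_i'}(g\varphi'-\mu)\ \le\ \sum_iB_i\int_{v_i}^{v_i'}(h-\mu),$$

where $v_i'$ is the new level.

Sum over all queries and apply (9). The grants add up to at most $ALG$, so

$$OPT_\xi-\alpha\,ALG\le\Psi\le\alpha\Lambda\kappa\,ALG.$$

This proves the claim.

*Case (i).* Put $\zeta=1-\xi$ and $b=\eta(1+\zeta/M)$. Since $\zeta\le\beta$, we have $b\le\eta(2-\eta)<1$. Using $V\le\eta A\le\eta B$ and $M\ge\xi$,

$$\sum_ir_i\le B-\xi A\le\zeta B+M\Big(B-\frac V\eta\Big)=(M+\zeta)\sum_iB_i\Big(1-\frac{v_i}b\Big).$$

So (8) holds with $g(v)=(M+\zeta)\max\{0,1-v/b\}$.

Set $\nu=\alpha b>1$, $P=a(a-c)/M$, and

$$\varphi(v)=\begin{cases}P\,(v/b)^{\nu},&v\le b,\\ P\,e^{\alpha(v-b)},&v>b.\end{cases}$$

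Then $\varphi(1)=Pe^{\alpha\beta-1+1/M}>W$. Above $b$ we have $h=0$. Below $b$ we have $\varphi'-\alpha\varphi=(1-v/b)\varphi'$, so $h=g\varphi'$. For $y=Z/b\le1$,

$$\int_0^Zh=(M+\zeta)P\,y\Big(y^{\nu-1}-\frac\nu{\nu+1}y^\nu\Big).$$

The last factor is largest at $y=1-\nu^{-2}$, where it equals $y^{\nu-1}/\nu\le1/\nu$. Hence

$$\int_0^Zh\le\frac{(M+\zeta)PZ}{\alpha b^2}=\frac{(a-c)Z}b\le\mu Z.$$

As $h$ vanishes above $b$, this proves (9).

*Case (ii).* Take $b=\eta$ and let $g$ be the indicator of $[0,\eta)$. Then (8) follows from $r_i\le B_i$. Let $\varphi(v)=\mu v$ for $v\le\eta$, and $\varphi(v)=(a-c)e^{\alpha(v-\eta)}$ for $v>\eta$. Then $\varphi(1)>W$. Also $h=\mu$ below $\eta$ and $h=0$ above it, which gives (9). □

### C. The Optimal Competitive Ratio

**Theorem 3.** *Under Assumptions 1–3, with $c$ fixed, the following hold.*

1. *Let $\xi\in\{0\}\cup[\eta,1]$ and $\alpha>2c$. Then $CR_\xi\le\alpha$ if $W\le G_\xi(\alpha)/C$, and $CR_\xi>\alpha$ if $W>44G_\xi(\alpha)$. Here $C$ depends only on $c$.*
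2. *Let $\alpha^*>0$ solve $(1+\alpha^*\eta)^2e^{\alpha^*(1-\eta)}=\theta$. For all $\theta>1$ and $\eta\in(0,1)$, with an absolute implied constant,*
$$\alpha^*-O(1)\le CR_1^s\le CR_1\le\alpha^*+2c+2.$$
3. *For fixed $\eta$ and $\theta\to\infty$, both $CR^s_1$ and $CR_1$ are given by (1). For every fixed $\xi<1$, $CR_\xi$ is given by (2).*
4. *For any $\xi$, as $\theta\to\infty$, $CR_\xi\le\ln\theta+O(1)$ if and only if $\eta=O(1/\ln\theta)$.*

*Proof.* A scheduler may always be run at a service level higher than required.

*Part 1.* The lower bound is Theorem 1. If $a\ge2c$, then $a(a-c)\ge\frac29(1+a)^2$ and $a-c\ge\frac13(1+a)$, so Theorem 2 gives the upper bound. If $a<2c$, use case (ii) at service level $2c/\alpha$. It covers $W<ce^{\alpha-2c}$, while $G_\xi(\alpha)\le(1+2c)^2e^\alpha$.

*Part 2.* For the upper bound, set $\alpha=\alpha^*+2c+2$ and apply case (i) with $\xi=1$.

- If $\eta\ge1/2$, then $a-c\ge1+\alpha^*\eta$, so $a(a-c)e^{\alpha\beta}\ge\theta$.
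- If $\eta<1/2$ and $a\ge2c$, then $a(a-c)e^{\alpha\beta}\ge\frac29G_1(\alpha)\ge\frac29e^2\theta\ge\theta$.
- Otherwise use service level $2c/\alpha$, for which $2c^2e^{\alpha-2c}\ge(1+2c)^2e^{\alpha^*}\ge\theta$.

For the lower bound, set $\alpha=CR^s_1$. The derivative of $\ln G_1$ at $\alpha+t$ is at least both $\beta$ and $1/(1+a+t)$. Hence, for $D\ge0$,

$$\frac{G_1(\alpha+D)}{G_1(\alpha)}\ge\max\Big\{e^{\beta D},\ 1+\frac D{1+a}\Big\}. \tag{10}$$

If $\eta\ge1/2$ and $a\ge10$, then (5) gives $\theta\le G_1(\alpha)\big(1+\frac{11}{1+a}\big)$. Otherwise $\beta>1/2$ or $a<10$, and (4) gives $\theta\le23G_1(\alpha)$. In each case (10) yields $G_1(\alpha+D)\ge\theta$ for an absolute constant $D$. Thus $\alpha\ge\alpha^*-D$.

*Part 3.* For fixed $\eta$, the thresholds on $W$ in (5) and in case (i) with $\xi=1$ are both $(1+O(1/\alpha))\eta^2\alpha^2e^{\alpha\beta}$. Take logarithms and substitute $\ln\alpha=\ln\ln\theta-\ln\beta+o(1)$ to obtain (1). For fixed $\xi<1$, both $44G_\xi(\alpha)$ and the threshold in case (ii) are $\Theta(\alpha e^{\alpha\beta})$. This gives (2).

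*Part 4.* If $CR_\xi\le\alpha=\ln\theta+D$ for a constant $D$, then (4) bounds $(1+a)^2e^{-a}$ away from zero. So $a=O(1)$. Conversely, let $\eta=O(1/\ln\theta)$. For a large constant $D$, put $\alpha=\ln\theta+D$ and use case (ii) at service level $D/\alpha\ge\eta$. Its threshold is $(D-c)\theta>W$. □

The benchmark matters most near full service. When $1-\eta\le1/\theta$ and $\theta\to\infty$, parts 1 and 2 give $CR_1=\sqrt\theta+O(1)$ but $CR_0=\Theta(\theta)$.

### D. Full Service with Spare Budget

The cost of growth does not depend on partial service. Suppose that both the scheduler and the benchmark must serve every query in full, and that total requests never exceed $\rho$ times the budget present.

**Theorem 4.** *Fix $\rho\in[1/2,1)$ and $c=1$. Under Assumptions 1 and 2, as $\theta\to\infty$, the optimal ratios in this model on static and growing databases are, respectively,*

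$$\frac{\ln\theta-2\ln\ln\theta}{1-\rho}+O(1)\qquad\text{and}\qquad\frac{\ln\theta-\ln\ln\theta}{1-\rho}+O(1).$$

*Proof.* Divide all requests and significance values by $\rho$, and run Algorithm 1 with $\eta=\rho$. Each original query is served in full. The original optimum is at most $OPT_0$ of the scaled input, which equals $OPT_1$ when the input is static. Theorem 2 gives both upper bounds.

For the lower bounds, apply Lemma 3 with $a=\alpha\rho$, noting that now $S_t=t$.

In the static case, take $\lfloor\rho N\rfloor$ rounds in total and $q=1/(2\alpha)$. Ladder rounds have $z_t\ge\rho-q-1/N$, so the lemma gives $W=O(\alpha^2e^{\alpha(1-\rho)})$.

In the growing case, take $\lfloor\rho N\rfloor$ idle rounds, $q=(1-\rho)/2$, and $N_t=\max\{N,\lceil t/\rho\rceil\}\le2N$. Ladder rounds have $z_t=\rho-O(1/N)$. The input is realizable because $\rho N+n\le N-n$. The lemma gives $W=O(\alpha e^{\alpha(1-\rho)})$.

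Solving both bounds for $\alpha$ finishes the proof. □

## VII. Conclusion

Under Assumptions 1–3, the logarithmic ratio of [1] survives, up to an additive constant, only if the guaranteed share of each request is $O(1/\ln\theta)$. For every larger share below one, we determine the optimal ratio against full offline service within an additive constant, on both static and growing databases. We have not determined the constant terms in (2) or in Theorem 4. Matching our lower bounds when significance must be compared privately also remains open.
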